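# Convergence of the follower's value is undecidable in four-state Stackelberg games with myopic follower strategies

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In a finite discounted stochastic game with a myopic follower or leader-controlled transitions, Stackelberg value iteration is a contraction for the leader. We ask what happens to the follower's value along the same iteration. It converges for almost every leader reward, but in general it can carry out any computation. For rational data, fixed discount factors and a lexicographic tie rule, deciding its convergence takes polynomial time with two states, is PSPACE-hard with three, and is $\Sigma^0_2$-complete, hence undecidable, with four. In the hard games the leader only chooses the next state, and the stage equilibrium is unique at every finite horizon. Averaging does not help: the possible Cesàro limits are exactly the limit-computable reals. As a by-product, it is undecidable whether the finite-horizon optimal actions of a four-state discounted Markov decision process eventually stop changing.**

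## I. Introduction

We study the payoff that the follower receives in a strong Stackelberg equilibrium (SSE) of a long stochastic game. The game is

$$\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B,\beta_A,\beta_B),$$

with finitely many states and actions. In state $s$ the leader A commits to a mixed action $f$ on $\mathcal A_s$, and the follower B answers with $b\in\mathcal B_s$. Actions $a,b$ give rewards $r_A^{ab}(s)$ and $r_B^{ab}(s)$, and lead to state $z$ with probability $Q^{ab}(z|s)$. The discount factors satisfy $0<\beta_A<1$ and $0\le\beta_B<1$. Backward induction gives the values $(v_A^n,v_B^n)$ of the $n$-period game.

Bucarey, Ordóñez, Della Vecchia and Jean-Marie [1], [2] single out games with *myopic follower strategies* (MFS), where best responses do not depend on $v_B$. They prove that $v_A^n$ converges geometrically and that a stationary SSE exists. They leave the sequence $v_B^n$ aside, and evaluate the follower's payoff afterwards from a stationary pair.

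Different stationary equilibria can give the follower different payoffs. So it is natural to ask whether long finite games select one of these payoffs, that is, whether $v_B^n$ converges. We show that no algorithm can answer this. A game with four states can execute any Turing machine, one instruction per iteration, and display the run in $v_B^n$.

Outside the MFS class, value iteration is known to fail to converge, and cycles occur in general-sum Markov games [2]–[5]. There, continuation values feed back into the choices of both players. Here $v_B^n$ influences nothing, and all choices come from a monotone, convex contraction.

For Markov decision processes (MDPs), Shapiro [6] proved that optimal first actions for long horizons are optimal for the infinite horizon. Non-periodic sequences of finite-horizon optimal actions go back to Bather [7]. The closest result to ours is due to Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [8]. They simulate counter programs by value iteration and prove that finite-horizon MDPs are EXPTIME-complete when the horizon is written in binary. Their number of states grows with the program. We obtain this hardness with four states. To our knowledge, the results below on limiting behavior are also new.

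Our construction uses the following earlier ideas:

- the encoding of Turing machines by piecewise affine maps of the plane [9], [10];
- the representation of signed quantities by differences of monotone ones, as in [8];
- the embedding of arbitrary matrices in stochastic ones, by perturbing the uniform matrix [11], [12];
- potential-based changes of reward [13], and the standard paraboloid lifting of Voronoi cells.

## II. Algorithms and main results

### A. Myopic follower strategies

Throughout, an MFS game is one of the two kinds named in [1]: either $\beta_B=0$, or $Q^{ab}$ does not depend on $b$. In both cases $b$ is a best response to $f$ exactly when it maximizes $\sum_a f(a)r_B^{ab}(s)$. The mixed actions to which $b$ is a best response form a polytope $K_s(b)$.

A *decision* at $s$ is a pair $d=(f,b)$ with $f\in K_s(b)$. We write $r_A(d)$, $r_B(d)$ and $p(d)$ for its expected rewards and its transition vector. The follower breaks ties in the leader's favor, so the leader maximizes over decisions.

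If several decisions are optimal, we take the smallest $b$ and then the lexicographically smallest $f$. The chosen $f$ is a vertex of $K_s(b)$, and it can be found in polynomial time by linear programming, as in [14]. The hardness results will not depend on this rule.

A *policy* $\pi$ assigns such a vertex decision to each state. There are finitely many policies, and we write $v_A^\pi,v_B^\pi$ for their stationary values. We take $\mathcal S=\{1,\dots,k\}$, and $\|\cdot\|$ is the supremum norm.

### B. Value function iteration for both players

In an MFS game, iterating the two-player Stackelberg operator of [1] gives Algorithm 1.

**Algorithm 1** Value function iteration for both players

> Set $v_A^0=v_B^0=0$.
> **for** $n=0,1,2,\dots$ and every $s\in\mathcal S$ **do**
> &emsp;Let $\pi_n(s)$ be the decision $d$ maximizing $r_A(d)+\beta_A\,p(d)\cdot v_A^n$.
> &emsp;Set $v_i^{n+1}(s)=r_i(d)+\beta_i\,p(d)\cdot v_i^n$ for $i=A,B$.
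> **end for**

By [1, Theorem II.2], $v_A^n$ tends to the fixed point $v_A^*$ of the leader's recursion, and the error $e_n=v_A^n-v_A^*$ satisfies

$$\|e_n\|\le \frac{\|r_A\|\,\beta_A^n}{1-\beta_A}. \tag{1}$$

Let $D_s^*$ be the set of vertex decisions at $s$ that are optimal for $v_A^*$. A policy using only these decisions is a stationary SSE. Part a) of the next theorem is Shapiro's turnpike argument [6].

**Theorem II.1.** *Let $\mathcal G$ be an MFS game.*

a) *There is an $N$ such that, for all $n\ge N$, we have $\pi_n(s)\in D_s^*$ and*
$$e_{n+1}(s)=\beta_A\max_{d\in D_s^*}p(d)\cdot e_n. \tag{2}$$

b) *The sequence $v_B^n$ converges if and only if $v_B^{\pi_n}$ is eventually constant. The limit is then this constant.*

c) *With all other data fixed, $v_B^n$ converges for Lebesgue-almost every $r_A$.*

*Proof.* a) For a vertex decision $d$ at $s$, put
$$\Delta(d)=v_A^*(s)-r_A(d)-\beta_Ap(d)\cdot v_A^*\ge0 .$$
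Then $e_{n+1}(s)=\max_d\,[\beta_Ap(d)\cdot e_n-\Delta(d)]$. Once $2\|e_n\|$ is below every positive value of $\Delta$, all maximizers have $\Delta(d)=0$.

b) Suppose $v_B^n\to w$. If $\pi$ occurs infinitely often, passing to the limit along its occurrences gives $v_B^\pi=w$. Eventually only such policies occur. Conversely, if $v_B^{\pi_n}=w$ for all large $n$, then $\|v_B^{n+1}-w\|\le\beta_B\|v_B^n-w\|$ for those $n$.

c) If some $D_s^*$ has two elements, then $v_A^\pi(s)=v_A^{\pi'}(s)$ for two policies that differ at $s$. Both sides are linear forms in $r_A$. If $\pi(s)=(f,b)$, the coefficients of the entries $r_A^{a'b'}(s)$ in $v_A^\pi(s)$ are a positive multiple of the probability vector $f(a')\mathbf 1_{b'=b}$. Hence the two forms differ.

The set of policies does not depend on $r_A$. So, outside finitely many hyperplanes, every $D_s^*$ is a singleton and $\pi_n$ is eventually constant. ∎

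**Theorem II.2.** *In an MFS game with two states, $\pi_{n+2}=\pi_n$ for all large $n$, so $v_B^{2n}$ and $v_B^{2n+1}$ both converge. For rational data and fixed $\beta_A$, convergence of $v_B^n$ is decidable in polynomial time.*

*Proof.* Let $y_n=e_n(1)-e_n(2)$. For $n\ge N$, the maximizers in (2) depend only on the sign of $y_n$, and therefore so does $\pi_n$. If $p_s$ is the probability of moving to state 1 under $\pi_n(s)$, then $y_{n+1}=\beta_A(p_1-p_2)y_n$.

The signs thus follow a self-map of $\{-,0,+\}$ that fixes $0$. It follows that $\pi_{n+2}=\pi_n$ for $n\ge N+2$. Two consecutive updates of $v_B$ then form a fixed affine contraction, which gives the two limits.

For rational data, the vertex decisions, $v_A^*$ and the numbers $\Delta(d)$ have polynomial bit length. By (1), $N$ can be taken polynomial in the input length. Each iteration adds polynomially many bits to a common denominator of the values. We can therefore compute $\pi_{N+2}$ and $\pi_{N+3}$ in polynomial time. By Theorem II.1 b), it remains to compare their values for the follower. ∎

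### C. Routing games

Call a game a *routing game* if $\mathcal A_s=\mathcal S$ and action $a$ leads to state $a$ with certainty. Such a game is leader-controlled, so it has MFS for every $\beta_B$. Its transition vectors are $p(f,b)=f$.

In the rest of the paper the discount factors are arbitrary fixed rationals in the stated ranges. The first lemma uses the follower's incentives to confine the leader to a prescribed polytope.

**Lemma II.3.** *Let $I$ be finite and let $\varphi:I\to\mathbb Q$. For each $s\in\{1,\dots,k\}$, let $g_\alpha^s\in\mathbb Q^{k-1}$, $\alpha\in I$, be distinct vertices of their convex hull. Given $\xi_0\in\mathbb Q^{k-1}$, define*

$$\xi_{n+1}(i)=\max_\alpha g_\alpha^i\cdot\xi_n-\max_\alpha g_\alpha^k\cdot\xi_n,\qquad 1\le i<k. \tag{3}$$

*Suppose that for each $n$ a single index $\alpha_n$ is the unique maximizer of $g_\alpha^s\cdot\xi_n$ for every $s$. Then there is a rational $k$-state routing game in which every maximization of Algorithm 1 has a unique optimal decision, and*

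$$v_B^{n+1}(s)=\varphi(\alpha_n)+\beta_Bv_B^n(s)\qquad\text{for all }n,s. \tag{4}$$

*Only the leader's rewards depend on $\xi_0$. For fixed $k$, the game is computable in polynomial time.*

*Proof.* For $v\in\mathbb R^k$, let $\bar v$ be the mean of its entries and let $y(v)=(v(i)-v(k))_{i<k}$. Put $\lambda=1/(1+k\max\|g_\alpha^s\|_1)$, and define $p_\alpha^s\in\mathbb Q^k$ by

$$p_\alpha^s\cdot v=\bar v+\lambda\,g_\alpha^s\cdot y(v)\qquad\text{for all }v. \tag{5}$$

The entries of $p_\alpha^s$ sum to one, and they are positive by the choice of $\lambda$. The map $g_\alpha^s\mapsto p_\alpha^s$ is affine and injective. So the $p_\alpha^s$ are the distinct vertices of a polytope $X_s$ of mixed actions.

*The follower's rewards.* On the simplex every affine function is linear. We can therefore choose rational vectors $\chi_j^s$ such that a mixed action $f$ lies in $X_s$ exactly when
$$\chi_j^s\cdot f\le0\qquad\text{for } j=1,\dots,J_s .$$
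Put $\chi_0^s=0$. Since $p_\alpha^s$ is a vertex, we can also choose a rational vector $w_\alpha^s$ with
$$w_\alpha^s\cdot p_\alpha^s=\varphi(\alpha),\qquad w_\alpha^s\cdot p_\gamma^s<\min\varphi\quad(\gamma\ne\alpha).$$
To obtain it, multiply an exposing vector by a large number and add a multiple of the all-ones vector.

The follower's actions are the pairs $(j,\alpha)$ with $0\le j\le J_s$ and $\alpha\in I$. We set
$$r_B^{a,(j,\alpha)}(s)=\chi_j^s(a)+w_\alpha^s(a).$$
The follower optimizes $j$ and $\alpha$ separately. Hence some best response has $j=0$ if and only if $f\in X_s$. At $f=p_\alpha^s$, the only best response with $j=0$ is $(0,\alpha)$, and it pays $\varphi(\alpha)$.

*The leader's rewards.* Let $e_0=(\xi_0,0)/(2+2\|\xi_0\|)$, so that $\|e_0\|<1/2$. Set
$$r_A^{a,(j,\alpha)}(s)=\beta_Ae_0(a)-e_0(s)-\mathbf 1_{j\ne0}.$$
With $e_n=v_A^n+e_0$, the leader's recursion becomes
$$e_{n+1}(s)=\max_{(f,(j,\alpha))}\big[\beta_A\,f\cdot e_n-\mathbf 1_{j\ne0}\big],$$
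where the maximum is over decisions.

Suppose $\|e_n\|\le1/2$. A decision with $j\neq0$ gives at most $\beta_A/2-1$. A decision with $j=0$ gives at least $-\beta_A/2$, which is strictly more. So the leader maximizes over $f\in X_s$, and (5) gives

$$e_{n+1}(s)=\beta_A\max_\alpha p_\alpha^s\cdot e_n=\beta_A\Big(\bar e_n+\lambda\max_\alpha g_\alpha^s\cdot y(e_n)\Big). \tag{6}$$

In particular $\|e_{n+1}\|\le\beta_A\|e_n\|$, so (6) holds for all $n$. (It also shows that $v_A^*=-e_0$, in agreement with our earlier notation.)

Subtract coordinate $k$ in (6) and compare with (3). By induction, $y(e_n)$ is a positive multiple of $\xi_n$. The unique optimal decision is therefore $\big(p_{\alpha_n}^s,(0,\alpha_n)\big)$, and it pays the follower $\varphi(\alpha_n)$ in every state. By induction $v_B^n$ is a constant vector, and (4) follows.

In fixed dimension, the inequalities and the exposing vectors can be computed in polynomial time. ∎

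The maxima in (3) are convex functions of $\xi_n$, but their differences need not be. This lets the iteration follow an arbitrary switched affine system, provided its pieces are separated.

**Lemma II.4.** *Let $m\in\{1,2\}$, let $I$ be finite and let $\varphi:I\to\mathbb Q$. Let $c_\alpha\in\mathbb Z^m$, $\alpha\in I$, be distinct, and put $U_\alpha=c_\alpha+[0,1/4]^m$. Let $F_\alpha:\mathbb R^m\to\mathbb R^m$ be rational affine maps. Suppose that $x_0$ is rational and*
$$x_n\in U_{\alpha_n},\qquad x_{n+1}=F_{\alpha_n}(x_n)\qquad(n\ge0).$$
*Then there is a rational routing game with $m+2$ states and unique optimal decisions in which (4) holds. It is computable in polynomial time from these data, and only the leader's rewards depend on $x_0$.*

*Proof.* Let $|\cdot|$ be the Euclidean norm and put $h_\alpha=(2c_\alpha,-|c_\alpha|^2)$. For $x\in U_\alpha$ and $\gamma\ne\alpha$,

$$(h_\alpha-h_\gamma)\cdot(x,1)=|x-c_\gamma|^2-|x-c_\alpha|^2\ge\frac9{16}-\frac2{16}=\frac7{16}. \tag{7}$$

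For $s\le m+1$, let $L_\alpha^s\in\mathbb Q^{m+1}$ be such that $L_\alpha^s\cdot(x,1)$ is coordinate $s$ of $(F_\alpha(x),1)$. Put $L_\alpha^{m+2}=0$. Let $C\ge1$ be a rational bound on $|L_\gamma^s\cdot(x,1)|$ over all $\gamma$, all $s$ and all $x\in\bigcup_\alpha U_\alpha$. Define
$$g_\alpha^s=5C\,h_\alpha+L_\alpha^s .$$

We have $5C\cdot\frac7{16}>2C$. By (7), for $x\in U_\alpha$ the index $\alpha$ is the unique maximizer of $g_\gamma^s\cdot(x,1)$ over $\gamma$, for every $s$. Taking $x=c_\alpha$ shows that the $g_\alpha^s$ are distinct vertices of their convex hull.

The terms $5Ch_\alpha$ cancel in (3). So if $\xi_n=(x_n,1)$, then $\xi_{n+1}=(F_{\alpha_n}(x_n),1)=(x_{n+1},1)$. Apply Lemma II.3 with $\xi_0=(x_0,1)$. ∎

### D. Simulation with four states

Our Turing machines are deterministic, have one two-way infinite tape, and move the head at every step. They run forever. Halting means entering a control state that is never left.

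**Theorem II.5.** *Let $\mathcal M$ be a Turing machine, and let $\varphi$ assign a rational number to each control state. From an input word one can compute, in polynomial time, a rational four-state routing game with*

$$v_B^{n+1}(s)=\sum_{i=0}^{n}\beta_B^{\,n-i}\varphi(q_i)\qquad\text{for all }n,s,$$

*where $q_i$ is the control state of $\mathcal M$ at time $i$. The optimal decision is unique at every state and iteration. Only the leader's rewards depend on the input word.*

*Proof.* Number the control states by nonnegative integers. Number the symbols $0,\dots,\Gamma-1$, with $0$ the blank, and put $\kappa=4\Gamma$.

Consider a configuration with control state $q$. Let $\rho_0,\rho_1,\dots$ be the symbols from the head rightwards, and let $\ell_1,\ell_2,\dots$ be those to its left. Encode the configuration by the rational point

$$(x,z)=\Big(\kappa q+\sum_{j\ge0}\rho_j\kappa^{-j},\ \ \sum_{j\ge1}\ell_j\kappa^{1-j}\Big).$$

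Let $I$ be the set of triples $\alpha=(q,\rho_0,\ell_1)$, and put $c_\alpha=(\kappa q+\rho_0,\ell_1)$. These integer points are distinct. Since $(\Gamma-1)/(\kappa-1)<1/4$, the code of the configuration lies in $U_\alpha$.

Suppose that on $(q,\rho_0)$ the machine writes $\omega$ and enters state $q'$. Put $t=x-\kappa q-\rho_0$. The code of the next configuration is

$$F_\alpha(x,z)=\begin{cases}\big(\kappa q'+\kappa t,\ \ \omega+z/\kappa\big)&\text{for a right move},\\[2pt] \big(\kappa q'+\ell_1+(\omega+t)/\kappa,\ \ \kappa(z-\ell_1)\big)&\text{for a left move}.\end{cases}$$

Each $F_\alpha$ is affine. Apply Lemma II.4 with $m=2$ and $\varphi(\alpha)=\varphi(q)$, and solve (4). ∎

The transitions here are deterministic, so commitment to mixed actions is essential. If the leader of a routing game were restricted to pure actions, (2) would hold with unit vectors $p(d)$. The vectors $\beta_A^{-n}e_n$ would then take finitely many values, and $\pi_n$ would be eventually periodic.

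The input can also be moved out of the rewards. By the proof of Lemma II.3, one may take the fixed rewards $r_A=-\mathbf 1_{j\ne0}$ and use $e_0$ as the leader's terminal payoff.

## III. Computational Results

### A. Four states

Recall that $\Sigma^0_2$ consists of the properties of the form $\exists N\,\forall n\,R$ with $R$ decidable. It is $\Sigma^0_2$-complete to decide whether the $i$-th computably enumerable set is finite [15].

**Theorem III.1.** *Each hardness statement below holds for a family of rational four-state routing games that differ only in the leader's rewards.*

a) *Deciding whether $v_B^n$ converges is $\Sigma^0_2$-hard. For all rational MFS games the problem is in $\Sigma^0_2$.*

b) *Even under the promise that $v_B^n(s)$ converges to $0$ or to $1$, the limit cannot be computed.*

c) *Given a horizon $\tau$ in binary, it is EXPTIME-hard to distinguish $v_B^\tau(s)=0$ from $v_B^\tau(s)\ge1$.*

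*Proof.* a) The policies $\pi_n$ and their values are computable. By Theorem II.1 b), convergence means
$$\exists N\ \forall n\ge N:\quad v_B^{\pi_n}=v_B^{\pi_N},$$
which is a $\Sigma^0_2$ statement.

For hardness, let $\mathcal M$ enumerate the $i$-th computably enumerable set on input $i$. For each new element it visits a special control state for a single step. Let $\varphi$ be $1$ on that state and $0$ elsewhere.

If the set is finite, then $v_B^n\to0$. Otherwise $v_B^{n+1}(s)-\beta_Bv_B^n(s)$ takes both values $0$ and $1$ infinitely often, so $v_B^n$ diverges.

b) Take a universal machine, with $\varphi=1-\beta_B$ on its halting state and $\varphi=0$ elsewhere. The limit is $1$ if the machine halts and $0$ otherwise.

c) Take a machine that decides an EXPTIME-complete language within $2^{P(L)}$ steps on inputs of length $L$, where $P$ is a polynomial. Let $\varphi$ be $1$ on its accepting state and $0$ elsewhere, and put $\tau=2^{P(L)}+1$. ∎

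By a), neither convergence nor divergence of $v_B^n$ is semidecidable. Any sound test for non-convergence of the two-player iteration must therefore miss some MFS games. By b), the follower has no computable counterpart of the error bound (1), even when $v_B^n$ converges.

When the limit exists in a rational game, it is rational by Theorem II.1 b). Averaging over the horizon gives a much larger class of numbers. Call a real number *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable. An example is $\sum 2^{-i}$, summed over the indices of halting machines.

**Theorem III.2.** *A real number equals $\lim_N\frac1N\sum_{n=1}^Nv_B^n(s)$ for some rational MFS game and state $s$ if and only if it is limit-computable. Four-state routing games suffice.*

*Proof.* The averages form a computable rational sequence, which proves necessity.

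Conversely, let $x$ be limit-computable, and let $\theta=x-\lfloor x\rfloor$. Fix a program that lists rationals in $[0,1]$ converging to $\theta$. Run it for $i$ steps, and let $\theta_i$ be its last completed output, or $0$ if there is none. Then $a_i=\lfloor i\theta_i\rfloor$ is computable in time polynomial in $i$, and $a_i/i\to\theta$.

We build a machine that works in stages. In stage $i$ it computes $a_i$ and then runs a delay routine $i$ times. The first $a_i$ runs use a *marked* copy of the routine's control states. All other control states are unmarked.

The work outside the routine takes $O(i^c)$ steps in stage $i$, for some integer $c\geq1$. Choose the routine so that its duration $T_i$ depends only on $i$ and is $\Theta(i^c)$. For instance, it can run $c-1$ nested unary counters on separate tracks of a block of $i$ cells, sweeping the block for each value of the counters.

Stage $i$ then lasts $(1+o(1))\,iT_i=\Theta(i^{c+1})$ steps, of which $a_iT_i$ are marked. Its length is negligible compared with the total length of the earlier stages. So the marked times have density $\theta$.

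Apply Theorem II.5 with $\varphi=(1-\beta_B)(\lfloor x\rfloor+\mathbf 1_{\text{marked}})$. The sequence $v_B^n$ is bounded, so averaging (4) shows that its Cesàro limit is $\lfloor x\rfloor+\theta=x$. ∎

### B. Three states

**Theorem III.3.** *For rational three-state routing games, deciding whether $v_B^n$ converges is PSPACE-hard. There is also such a game in which $v_B^n$ approaches no periodic sequence. In both statements the optimal decisions are unique at every iteration.*

*Proof.* Take a machine that decides a PSPACE-complete language using $L\ge2$ cells, where $L$ is polynomial in the input length. Close its tape into a circle. Replace each left move by $L-1$ right moves, counted in the control state. The new machine has polynomially many control states, and each step has the form
$$(q;\rho_0,\dots,\rho_{L-1})\longmapsto(q';\rho_1,\dots,\rho_{L-1},\omega),$$
where $(q',\omega)$ depends on $(q,\rho_0)$.

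With $\kappa$ as before, encode a configuration by $x=\kappa q+\sum_{j<L}\rho_j\kappa^{-j}$. For $\alpha=(q,\rho_0)$, put $c_\alpha=\kappa q+\rho_0$. Then $x\in U_\alpha$, and one step is the affine map
$$F_\alpha(x)=\kappa q'+\kappa(x-c_\alpha)+\omega\kappa^{1-L}.$$

After accepting, let the machine stay in one control state. After rejecting, let it alternate between two. Let $\varphi$ be $1$ on one of these two states and $0$ on all other states. Lemma II.4 with $m=1$ gives, in polynomial time, a three-state game in which $v_B^n$ converges exactly when the machine accepts.

For the second statement, let $R^1=(3/5,-4/5)$, $R^2=(4/5,3/5)$ and $R^3=0$. Apply Lemma II.3 with
$$I=\{+,-\},\qquad g_\pm^s=R^s\pm(1,0),\qquad\varphi(\pm)=\pm1,\qquad \xi_0=(1,0).$$
Then $\xi_n=(\cos n\vartheta,\sin n\vartheta)$ with $\cos\vartheta=3/5$, and $\vartheta/\pi$ is irrational. Thus $\cos n\vartheta$ never vanishes, and $\alpha_n$ is its sign.

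Both signs occur infinitely often along every arithmetic progression. By (4), $v_B^n$ cannot approach a periodic sequence. ∎

### C. Markov decision processes

**Corollary III.4.** *Fix a rational discount factor in $(0,1)$. For rational MDPs with four states and zero terminal reward:*

a) *it is undecidable whether the optimal first actions are eventually independent of the horizon;*

b) *it is EXPTIME-hard to decide whether a given action is an optimal first action for a horizon given in binary.*

*Each statement holds with fixed action sets, fixed positive transition probabilities, and a unique optimal first action at every state and horizon.*

*Proof.* In the construction behind Theorem II.5, remove the follower. Give the leader the actions $\alpha\in I$, with transition vectors $p_\alpha^s$ and rewards $\beta_Ap_\alpha^s\cdot e_0-e_0(s)$. The recursion (6) is unchanged. So the unique optimal first action with $n+1$ periods left is $\alpha_n$.

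After halting in state $q$, let the machine write blanks and move right forever. Then $\alpha_n$ eventually equals $(q,0,0)$.

For a), use a universal machine with a control bit that flips at every step before halting. The sequence $\alpha_n$ is eventually constant exactly when the machine halts.

For b), use the machine of Theorem III.1 c) and ask about the action $(q_{\rm accept},0,0)$. Choose the exponential horizon large enough that the head has halted and then passed all nonblank cells. ∎

## IV. Conclusions and Future work

The MFS condition makes the leader's value easy to approximate, but it gives no such control of the follower's value in long finite games. Ties at $v_A^*$ are resolved by the direction of the vanishing error $v_A^n-v_A^*$. With four states, that direction can hold the tape of a Turing machine. The phenomenon requires several stationary equilibria, and it disappears for almost every leader reward. It does not affect the convergence theorems of [1].

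We have not determined whether convergence is decidable with three states. There, recursion (2) taken modulo constants is a positively homogeneous, piecewise linear map of the plane, and we have proved only PSPACE-hardness. A second question is whether undecidability persists when the rewards must have the structure of a security game.
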